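\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand\eps{\epsilon}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\MDM{\mathcal{P}_{\mathrm{MDM}}}
\newcommand\reals{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\quo}{quo}
\DeclareMathOperator{\rem}{rem}

\title{How Small Can a Dataset Be?\\
Optimal Domain Generalization under Massart Noise}
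\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-domain Massart model, a learner receives $m$ examples from each of
many domains, and every domain has its own distribution and label noise rate.
Garg, Kalai, Ligett and Wu showed that polynomially large $m$ permits efficient
learning, and asked whether constant $m$ does. For halfspaces with a margin, we
reduce $m$ to $O(\log(1/\eps))$, independently of the dimension and the margin.
We also determine, for every fixed $m$, the exact threshold for the excess error
attainable in polynomial time, assuming subexponential hardness of Learning with
Errors. The threshold is given by a Chebyshev polynomial. It is positive, so the
answer to the question is no. Without a margin, we show that efficient
statistical query learners for halfspaces need polynomially many examples per
domain to improve on what a single example guarantees.
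\end{abstract}

\section{Introduction}

Training data often come from many sources that each contribute very little.
Thousands of clinics might each send in a handful of labeled records. The
clinics see different patients, and some mislabel records more often than
others. No one clinic supplies enough data to train a classifier. Still, records
from the same clinic share a noise rate, and one might hope to exploit this when
building a classifier for clinics that sent no data at all.

\citet{GKLW} formalized this situation as the multi-domain Massart model. They
proved that every class learnable under random classification noise can be
learned efficiently in this model, to within $\eps$ of the optimal error. Their
learner trains an accurate classifier inside each domain, so the number $m$ of
examples that it needs per domain is polynomial in the dimension, $1/\eps$ and
$1/\delta$. They asked whether a constant $m$ is enough. The case $m=1$ is the
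ordinary Massart model. There, with noise rates at most $\eta_b$, halfspaces can
be learned to error $\eta_b+\eps$, which may be far from optimal. We study the
range between these extremes.

Our first result is an algorithm for halfspaces with margin $\gamma$. Through
the usual feature maps it also covers conjunctions, majorities, $k$-CNF and
$k$-DNF for constant $k$, and constant-degree threshold functions with
polynomial weights. For fixed $\eta_b$, it comes within $\eps$ of the optimal
error in polynomial time using $m=O(\log(1/\eps))$ examples per domain. This is
exponentially fewer in terms of $\eps$, and there is no dependence on the
dimension, $\gamma$ or $\delta$. For any given $m\geq2$, its excess error
approaches
\begin{equation}\label{eq:threshold}
\cE_m=\max_{0\leq\eta\leq\eta_b}\ 
\frac{2(1-2\eta)}{1+T_m\bigl(2(1-\eta)/\eta_b-1\bigr)},
\end{equation}
where $T_m$ is the Chebyshev polynomial of degree $m$. In particular,
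$\cE_1=\eta_b$ and $\cE_2=\eta_b^2/(4-4\eta_b)$. With noise rates up to $10\%$,
a second example per domain lowers the guarantee from $10\%$ to below $0.3\%$.

Our second result is that \eqref{eq:threshold} is optimal for every $m$ and
$\eta_b$. If Learning with Errors (LWE) is subexponentially hard, no
polynomial-time learner beats $\cE_m$ by any positive constant. This answers the
question of \citet{GKLW} in the negative. It also determines the number of
examples needed per domain up to an additive constant.

Our third result explains why the first is restricted to classes with a margin.
General halfspaces are covered by the theorem of \citet{GKLW}. We show,
unconditionally, that an efficient statistical query learner for halfspaces in
dimension $N$ needs $N^{\Omega(1)}$ examples per domain to get excess error
bounded below $\eta_b$. This holds even if each query inspects an entire
dataset. For such learners, therefore, the polynomial dataset size in their
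theorem cannot be made subpolynomial for all classes at once.

\section{Related Work}

Recent theory on domain generalization \citep{DHS,DGH} and on multi-distribution
learning with bounded noise \citep{HSJ} concerns sample complexity. The obstacle
in our setting is computational, since one example per domain is statistically
sufficient. Work on crowdsourcing \citep[e.g.,][]{ABHM,HR} also has labelers of
varying quality, but lets the learner send one point to several of them.
Meta-learning with few examples per task \citep[e.g.,][]{KSSKO} allows the target
to vary across tasks, under distributional assumptions. We know of no earlier
progress on the question of \citet{GKLW} for $m\geq2$.

For $m=1$, \citet{DGT} and \citet{CKMY} learn halfspaces to error $\eta_b+\eps$,
and \citet{CKST} and \citet{DZ} give simple stochastic updates for the margin
case. Our update takes its inverse-margin weight, and the way that weight is
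analyzed, from the Perspectron of \citet{CKST}. The new ingredient is the
coefficient that we compute from the whole dataset.

Lower bounds for $m=1$ were proved in the statistical query model by
\citet{CKMY} and \citet{DK}, and \citet{NT} obtained the optimal bound $\eta_b$
in that model. \citet{DKMR} proved a bound of $\Omega(\eta_b)$ under LWE. Our LWE
reduction borrows randomly spaced hidden hyperplanes from \citet{DK}, the removal
of thin ambiguous regions from \citet{DKMR}, and the goal of a likelihood ratio
of at most one from \citet{NT}. Its case $m=1$ sharpens the LWE bound to
$\eta_b$. Our statistical query bound hides information in a tiny shift, as
\citet{NT} do, and uses the pairwise correlation method of \citet{BFJKMR}. The
duality between Chebyshev polynomials and moment matching is classical; see
\citet{WY} for a statistical application.

\section{Definitions}

We write $[n]=\{1,\ldots,n\}$, $1_Q$ for the indicator of $Q$, and $\|\cdot\|$
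for the Euclidean norm. Labels lie in $\cY=\{-1,1\}$. We let
$h_w(x)=\sign\ip wx$, with $\sign 0=1$.

\subsection{Learning from noisy domains}

We use the model of \citet{GKLW}. There is a distribution $\rho$ over
$\cX\times\cY\times\cZ$, where $\cZ$ is a set of domains. A \emph{dataset} is
generated by drawing a domain $z$ and then $m$ independent pairs $(x_j,y_j)$
from $\rho$ given $z$. Its law is denoted $\rho_m$. The learner sees $d$
independent datasets, without their domains. The error of a classifier is
$\err_\rho(h)=\Pr_\rho[h(x)\neq y]$.

\paragraph{Assumption $\MDM$.}
For some $c\in\cC$ and some $\eta:\cZ\to[0,\eta_b]$, we have
$\Pr_\rho[y\neq c(x)\mid x,z]=\eta(z)$. The learner knows the bound
$\eta_b\in(0,1/2)$, which we take to be rational.

\medskip
Thus each domain has random classification noise in the sense of \citet{AL}. (We
make explicit the conditioning on $x$, which is used in the proof of
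\citealp{GKLW}.) The target $c$ is Bayes optimal, and the \emph{excess error} of
$h$ is
\[
\exc(h)=\err_\rho(h)-\err_\rho(c)
=\E_\rho\bigl[(1-2\eta(z))\,1_{h(x)\neq c(x)}\bigr].
\]
If $\cC$ has a classification noise learner with running time
$f(1/(1-2\eta_b),1/\eps,1/\delta)$, then \citet{GKLW} obtain $\exc(h)\leq\eps$
with probability $1-\delta$ from $d=f(1,1/\eps,2/\delta)$ datasets of size
$m>f(1/(1-2\eta_b),4d/\delta,4d/\delta)$.

\subsection{The error threshold}

Recall that $T_m(\cos\phi)=\cos m\phi$ and $T_m(\cosh\phi)=\cosh m\phi$. Define
\[
Q_m(p)=\frac{1+T_m(2p/\eta_b-1)}{2},
\qquad\text{so that}\qquad
\cE_m=\max_{0\leq\eta\leq\eta_b}\frac{1-2\eta}{Q_m(1-\eta)}.
\]
The polynomial $Q_m$ maps $[0,\eta_b]$ to $[0,1]$ and has all $m$ of its roots,
counted with multiplicity, in $[0,\eta_b]$. To the right of $\eta_b$ it is
increasing and exceeds $1$. Let $\kappa>0$ satisfy $\cosh\kappa=2/\eta_b-3$.
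Then $Q_m(1-\eta_b)=\cosh^2(\kappa m/2)$, and hence
\begin{equation}\label{eq:rate}
(1-2\eta_b)\,e^{-\kappa m}\leq\cE_m\leq\frac1{Q_m(1-\eta_b)}\leq4e^{-\kappa m}.
\end{equation}

\section{Multi-Domain Massart Noise with a Margin}\label{sec:upper}

\paragraph{Assumption $\MDM(\gamma)$.}
Assumption $\MDM$ holds, $\cX$ is the unit ball of $\reals^N$, and $c=h_{w^*}$
for a unit vector $w^*$ such that $|\ip{w^*}x|\geq\gamma$ with probability 1. The
learner knows $\gamma\in(0,1]$.

\medskip
The algorithm scores a dataset according to which of its labels agree with the
current classifier.

\begin{definition}[Score]\label{def:score}
Let $M\geq1$ and $r:\{-1,1\}^m\to[-M,M]$. For $t\in[-1,1]$, let
$R(t)=\E[r(u_1,\ldots,u_m)]$, where the $u_j$ are independent signs of mean $t$.
We call $r$ a \emph{score of level $\alpha$} if, for all $\beta\in[1-2\eta_b,1]$,
\[
0\leq R(\beta)\leq\alpha
\qquad\text{and}\qquad
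R(-\beta)\leq\min\{0,\alpha-\beta\}.
\]
\end{definition}

For $m\geq2$, the algorithm is as follows.
\begin{enumerate}
\item Input: a score $r$ bounded by $M$, together with $d_0$ training datasets
and $d_1$ validation datasets.
\item Set $K=8mM/\gamma$, $G=34mM/\gamma^2$ and $w=0$.
\item For each training dataset $\langle(x_j,y_j)\rangle_{j\in[m]}$ in turn, let
$u_j=y_jh_w(x_j)$ and
\begin{equation}\label{eq:update}
g=\bigl(r(u_1,\ldots,u_m)+K(u_1-u_2)\bigr)\,
\frac{h_w(x_1)\,x_1}{|\ip w{x_1}|+\gamma/2}.
\end{equation}
Replace $w$ by the projection of $w+g/(G\sqrt{d_0})$ onto the unit ball.
\item Among all iterates, output the $h_w$ with the fewest mistakes on the first
examples of the validation datasets.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\rho\in\MDM(\gamma)$ and $\eps,\delta\in(0,1)$. With a suitable score, the
algorithm runs in time polynomial in its input length, and with probability at
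least $1-\delta$ its output $h$ satisfies the following.
\begin{enumerate}
\item[(a)] For any $m\geq2$: $\exc(h)\leq\cE_m+\eps$, using
$d=2^{O(m)}\gamma^{-4}\eps^{-2}\log\frac2{\eps\delta}$ datasets.
\item[(b)] For $m=\bigl\lceil2(1-2\eta_b)^{-2}\ln(4/\eps)\bigr\rceil$:
$\exc(h)\leq\eps$, using
$d=O\bigl(m^2\gamma^{-4}\eps^{-2}\log\frac2{\eps\delta}\bigr)$ datasets.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

The two terms in \eqref{eq:update} handle different domains. Suppose that $h_w$
is right on one part of a domain and wrong on another. Then $u_1-u_2$ tends to be
positive when $x_1$ is in the first part and negative when it is in the second.
This pulls $w$ towards $w^*$, whatever the noise rate. In the remaining domains,
$h_w$ is almost always right or almost always wrong. Its noisy error rate is then
close to $\eta(z)$ or to $1-\eta(z)$, and the score separates these two cases.

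\begin{proof}
Let $r$ be any score of level $\alpha$, and let $w_i,g_i$ be the vectors in round
$i$. We have $\|g_i\|\leq2(M+2K)/\gamma\leq G$. We use the usual analysis of
online gradient descent \citep{Z}. Projection does not increase the distance to
$w^*$, so
\[
\|w_{i+1}-w^*\|^2\leq\|w_i-w^*\|^2
-\frac{2\ip{g_i}{w^*-w_i}}{G\sqrt{d_0}}+\frac1{d_0}.
\]
Summing gives $\sum_{i\leq d_0}\ip{g_i}{w^*-w_i}\leq G\sqrt{d_0}$. Each summand
has absolute value at most $2G$. By Lemma~\ref{lem:progress} below, its
expectation given the past is at least $\exc(h_{w_i})-\alpha$. Azuma's inequality
now shows that, with probability at least $1-\delta/2$,
\[
\frac1{d_0}\sum_{i\leq d_0}\exc(h_{w_i})
\leq\alpha+\frac{G\bigl(1+4\sqrt{2\ln(2/\delta)}\bigr)}{\sqrt{d_0}}.
\]
For a suitable $d_0=O(G^2\eps^{-2}\log(2/\delta))$, this is at most
$\alpha+\eps/2$. With $d_1=O(\eps^{-2}\log(d_0/\delta))$, all validation errors
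are accurate to within $\eps/4$ with probability at least $1-\delta/2$. Thus
$O(m^2M^2\gamma^{-4}\eps^{-2}\log\frac2{\eps\delta})$ datasets give excess error
at most $\alpha+\eps$. It remains to construct the scores.

For (a), write $Q_m(p)=\sum_{k=0}^mq_kp^k$ and set
\[
r(u)=\cE_m\Bigl(1-\sum_{k=0}^mq_k\prod_{j=1}^k\frac{1-u_j}2\Bigr),
\qquad\text{so that}\qquad
R(t)=\cE_m\Bigl(1-Q_m\Bigl(\frac{1-t}2\Bigr)\Bigr).
\]
Let $\beta=1-2\eta$ with $\eta\in[0,\eta_b]$. Since $Q_m(\eta)\in[0,1]$, we have
$R(\beta)\in[0,\cE_m]$. Since $Q_m(1-\eta)\geq1$ and $\cE_mQ_m(1-\eta)\geq\beta$,
we have $R(-\beta)\leq\min\{0,\cE_m-\beta\}$. So $r$ has level $\cE_m$.

To bound $r$, note that $\cE_m\leq1$. Also $\sum_k|q_k|=|Q_m(-1)|$, because the
roots $p_1,\ldots,p_m$ of $Q_m$ are nonnegative. If $\eta_b\geq1/4$, then
$|Q_m(-1)|\leq T_m(9)\leq18^m$. If $\eta_b<1/4$, then by \eqref{eq:rate},
\[
\cE_m|Q_m(-1)|\leq\prod_{i=1}^m\frac{1+p_i}{1-\eta_b-p_i}\leq(5/2)^m.
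\]
In both cases we may take $M=1+18^m$.

For (b), set $r(u)=\eps/2-2\cdot1_{u_1+\cdots+u_m\leq0}$ and $M=2$. If the signs
have mean $\beta\geq1-2\eta_b$, their sum is nonpositive with probability at most
$e^{-m\beta^2/2}\leq\eps/4$. Hence $R(\beta)\in[0,\eps/2]$. If they have mean
$-\beta$, this probability is at least $1/2$, and hence $R(-\beta)\leq\eps/2-1$.
So $r$ has level $\eps/2$, and we run the algorithm with accuracy $\eps/2$.
\end{proof}

We now bound the progress made in one round.

\begin{lemma}\label{lem:progress}
If $r$ has level $\alpha$ and $\|w\|\leq1$, then the vector \eqref{eq:update},
computed on a dataset drawn from $\rho_m$, satisfies
$\E\ip g{w^*-w}\geq\exc(h_w)-\alpha$.
\end{lemma}

\begin{proof}
We prove the inequality conditionally on the domain $z$. Let $\beta=1-2\eta(z)$,
$\sigma=c(x_1)h_w(x_1)$, $a=\E[\sigma]$ and $t=\beta a$. The $u_j$ are independent
with mean $t$, and $\E[u_1\mid x_1]=\beta\sigma$. The excess error of $h_w$ on
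this domain is $(\beta-t)/2$. Put $L=mM$. Each partial derivative of the
multilinear extension of $r$ is bounded by $M$ on $[-1,1]^m$, so $R$ is
$L$-Lipschitz on $[-1,1]$.

Write $r(u)=r_0(u_2,\ldots,u_m)+u_1r_1(u_2,\ldots,u_m)$, where $|r_1|\leq M$.
Define
\[
W=\sigma\,\E[r(u)+K(u_1-u_2)\mid x_1]
=\sigma R(t)+(K+\E r_1)\,\beta(1-\sigma a).
\]
Then $\E[\sigma W]=R(t)$. Definition~\ref{def:score} gives
$\sigma R(\sigma\beta)\geq0$, and $|t-\sigma\beta|=\beta(1-\sigma a)$. Therefore
$\sigma R(t)\geq-L\beta(1-\sigma a)$, and
\begin{equation}\label{eq:W}
W\geq(K-2L)\,\beta(1-\sigma a)\geq\frac{6L}\gamma\,\beta(1-\sigma a)\geq0.
\end{equation}
Since $\sigma h_w(x_1)=c(x_1)$,
\begin{equation}\label{eq:ratio}
\E[\ip g{w^*-w}\mid x_1]
=W\,\frac{|\ip{w^*}{x_1}|-\sigma|\ip w{x_1}|}{|\ip w{x_1}|+\gamma/2}
=-\sigma W+W\,\frac{|\ip{w^*}{x_1}|+\sigma\gamma/2}{|\ip w{x_1}|+\gamma/2}.
\end{equation}
By the margin assumption, the last fraction is at least $\gamma/3$. Averaging
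over $x_1$ and using \eqref{eq:W}, we get
\begin{equation}\label{eq:gain}
\E\ip g{w^*-w}\geq-R(t)+2L\beta(1-a^2).
\end{equation}
Finally, the function $t'\mapsto R(t')+(\beta-t')/2$ is $2L$-Lipschitz, and by
Definition~\ref{def:score} it is at most $\alpha$ at both $t'=\beta$ and
$t'=-\beta$. One of these two points is at distance
$\beta(1-|a|)\leq\beta(1-a^2)$ from $t$. Hence
$R(t)+(\beta-t)/2\leq\alpha+2L\beta(1-a^2)$, and the right side of
\eqref{eq:gain} is at least $(\beta-t)/2-\alpha$.
\end{proof}

\paragraph{Soft margins.}
It suffices that few points lie near the boundary. Let
$\xi(\gamma)=\Pr_\rho[|\ip{w^*}x|<\gamma]$, and replace $\gamma/2$ in
\eqref{eq:update} by some $\gamma'\leq\gamma/2$, taking $G=17L/(\gamma\gamma')$.
The last fraction in \eqref{eq:ratio} is then always at least $-1$. It is
nonnegative when $|\ip{w^*}{x_1}|\geq\gamma'$, and at least $\gamma/3$ when
$|\ip{w^*}{x_1}|\geq\gamma$. As $W\leq17L/\gamma$ and $\beta(1-\sigma a)\leq2$,
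Lemma~\ref{lem:progress} holds with an additional loss of
$4L\xi(\gamma)+17L\xi(\gamma')/\gamma$. Given a known bound
$\xi(\gamma)\leq\poly(N)\gamma^{\Omega(1)}$, we can make this loss small by
choosing first $\gamma$ and then $\gamma'$ inverse polynomial in $N$, $L$ and
$1/\eps$. Theorem~\ref{thm:upper} then holds with the same $m$ and with $d$
polynomial in these quantities and $\log(1/\delta)$. This applies, for example,
to all homogeneous halfspaces when $x$ is uniform on the sphere, however the
sphere is divided among the domains.

\section{Hardness Below the Threshold}\label{sec:lwe}

We next show that $\cE_m$ cannot be improved. We use the same assumption as
\citet[Assumption~2.4]{DKMR}.

\paragraph{Assumption LWE.}
Let $C$ be a sufficiently large constant, and let $\vartheta\in(0,1)$ be any
constant. Decisional LWE in dimension $n$, with polynomial modulus, a uniform
secret and discrete Gaussian noise of width $C\sqrt n$, cannot be solved with
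advantage $2^{-O(n^\vartheta)}$ using $2^{O(n^\vartheta)}$ time and samples.

\medskip
We need only the following consequence.

\begin{fact}[{\citealp[special case of Lemma~2.5]{DKMR}}]\label{fact:lwe}
Under Assumption LWE, no algorithm using $2^{O(n^{0.8})}$ time and samples
distinguishes the following two cases with constant advantage. In the
\emph{uniform case}, the samples $(a,b)$ are uniform on $[0,1)^n\times[0,1)$. In
the \emph{planted case}, a uniform secret $s\in\{-1,1\}^n$ is drawn once, each $a$
is uniform, and $b=\ip as+\xi\bmod1$, where $\xi$ is independent centered
Gaussian noise of standard deviation $O(n^{-6})$.
\end{fact}

We may condition every $\xi$ on $|\xi|\leq n^{-5}$, as this changes the law of the
whole sample by $o(1)$. We describe the reduction with real numbers. Polynomially
many bits of precision simulate it up to negligible error.

\begin{theorem}\label{thm:lwe}
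Fix $\eta_b\in(0,1/2)$, $m\geq1$ and $\eps>0$. Under Assumption LWE, no learner
that runs in time $\poly(N,1/\gamma)$ on datasets of size $m$ can, for all $N$,
$\gamma$ and $\rho\in\MDM(\gamma)$, output with probability at least $2/3$ a
polynomial-time classifier $h$ with $\exc(h)\leq\cE_m-\eps$.
\end{theorem}

Each domain in the proof consists of a single point. We encrypt a bit in the
point and generate the labels from that bit. A halfspace decrypts most points.
Where decryption fails, a fraction of the datasets have been labeled for the wrong
class. The Chebyshev polynomial tells us how large this fraction can be while the
labels remain explicable by legal noise rates.

\begin{proof}
Let $\eta$ attain the maximum in \eqref{eq:threshold}, and put
$\theta=1/Q_m(1-\eta)\in(0,1)$. Then $\cE_m=(1-2\eta)\theta$. We may assume that
$\eps\leq\cE_m$. Put $\theta'=\theta-\eps/4$, and take $\mu,\nu$ from
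Lemma~\ref{lem:moments} below.

To generate a dataset, draw a bit $\sigma$ with $\Pr[\sigma=1]=\theta'$, and
encode it as a vector $v$ using Lemma~\ref{lem:encode} below. With $D$ as in that
lemma, let all $m$ points equal
\[
x=(n+2)^{-D/2}\,(1,v)^{\otimes D}.
\]
If $\sigma=0$, draw $p\sim\mu$. If $\sigma=1$, set $p=1-\eta$. Then let each
label independently equal $-1$ with probability $p$.

We claim that in the planted case these datasets have law $\rho_m$ for some
$\rho\in\MDM(\gamma)$, where $N=(n+2)^D$ and $\gamma=n^{-7D}$. Let $P$ be the
polynomial of Lemma~\ref{lem:encode}, and let $w^*$ be the normalized tensor
product of the coefficient vectors of its factors. Then $\|x\|\leq1$,
$c(x):=h_{w^*}(x)=\sign P(v)$, and
$|\ip{w^*}x|\geq n^{-5D}n^{-D}(n+2)^{-D/2}\geq\gamma$.

Now condition on $v$. If $P(v)<0$, then $\sigma=1$, so the labels are copies of
$c(x)=-1$ with noise rate $\eta$. If $P(v)>0$, then
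$\pi=\Pr[\sigma=1\mid v]\leq\theta'+o(1)\leq\theta$. Writing $\delta_{1-\eta}$
for a point mass, the conditional law of $p$ is
\begin{equation}\label{eq:mixture}
(1-\pi)\mu+\pi\delta_{1-\eta}
=\Bigl(1-\frac\pi\theta\Bigr)\mu
+\frac\pi\theta\bigl[(1-\theta)\mu+\theta\delta_{1-\eta}\bigr].
\end{equation}
The law of the $m$ labels depends only on the first $m$ moments of $p$. It is
therefore unchanged if we replace the bracket in \eqref{eq:mixture} by $\nu$.
After this replacement, the labels are copies of $c(x)=1$ with a random noise rate
in $[0,\eta_b]$. Taking the domain to be $v$ together with the noise rate proves
the claim.

Let $\bar p=\Pr[y=-1]$. This is a known constant, the same in both cases. By
\eqref{eq:mixture} with $\pi=\theta'$ and Lemma~\ref{lem:moments}, we have
$\bar p\leq\eta_b<1/2$. In the uniform case $y$ is independent of $x$, so every
classifier has error at least $\bar p$. In the planted case the constant
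classifier $1$ has error $\bar p$, and its excess error is
\[
(1-2\eta)\Pr[P(v)<0]=(1-2\eta)\theta'-o(1)\geq\cE_m-\eps/4-o(1).
\]
So a classifier with excess error at most $\cE_m-\eps$ has error at most
$\bar p-\eps/2$ for large $n$.

Run the supposed learner, enforcing its time bounds, and estimate the error of its
output on the first examples of $n$ fresh datasets. This distinguishes the two
cases with advantage $2/3-o(1)$. The time taken is
$\poly(N,1/\gamma)=2^{O(n^{0.7}\log n)}$, contradicting Fact~\ref{fact:lwe}.
\end{proof}

Theorems~\ref{thm:upper}(a) and~\ref{thm:lwe} match for every $m\geq2$. For $m=1$
the matching algorithm is that of \citet{DGT}. Together with \eqref{eq:rate}, the
two theorems give the following.

\begin{corollary}
Fix $\eta_b$ and $\eps\in(0,1)$. Under Assumption LWE, the least $m$ for which
excess error $\eps$ is attainable over $\MDM(\gamma)$ in time $\poly(N,1/\gamma)$
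satisfies
\[
\frac1\kappa\ln\frac{1-2\eta_b}\eps\ \leq\ m\ \leq\
\max\Bigl\{2,\Bigl\lceil\frac1\kappa\ln\frac8\eps\Bigr\rceil\Bigr\}.
\]
At the upper bound, the running time is also polynomial in $1/\eps$. No constant
$m$ suffices for all $\eps$.
\end{corollary}

We now give the two lemmas used in the reduction.

\begin{lemma}\label{lem:moments}
Let $p^*>\eta_b$ and $\theta=1/Q_m(p^*)$. There are finitely supported
distributions $\mu,\nu$ on $[0,\eta_b]$ such that
$(1-\theta)\mu+\theta\delta_{p^*}$ and $\nu$ have the same first $m$ moments.
\end{lemma}

\begin{proof}
For $0\leq j\leq m$, let $p_j=\eta_b(1+\cos(j\pi/m))/2$. Then $Q_m(p_j)$ is $1$
for even $j$ and $0$ for odd $j$. By Lagrange interpolation, every polynomial $f$
of degree at most $m$ satisfies
\[
f(p^*)=\sum_j\lambda_jf(p_j),
\qquad\text{where}\qquad
\lambda_j=\prod_{k\neq j}\frac{p^*-p_k}{p_j-p_k}.
\]
Since $p^*>p_0>\cdots>p_m$, the sign of $\lambda_j$ is $(-1)^j$. Taking $f=Q_m$
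gives $\sum_{j\text{ even}}\lambda_j=1/\theta$. Taking $f=1$ then gives
$\sum_{j\text{ odd}}|\lambda_j|=(1-\theta)/\theta$. Let $\nu$ put mass
$\theta\lambda_j$ on $p_j$ for even $j$, and let $\mu$ put mass
$\theta|\lambda_j|/(1-\theta)$ on $p_j$ for odd $j$. The interpolation formula
becomes $\theta f(p^*)+(1-\theta)\E_\mu f=\E_\nu f$.
\end{proof}

\begin{lemma}\label{lem:encode}
Let $D=4\lfloor n^{0.7}\rfloor+2$. There is a procedure that, given
$\sigma\in\{0,1\}$ and samples as in Fact~\ref{fact:lwe}, outputs in expected time
$\poly(n)$ a vector $v\in[-1/2,1/2]^{n+1}$ whose coordinates are multiples of
$n^{-6}$. Let $f_\sigma$ be the law of $v$. In the uniform case, $f_0=f_1$. In the
planted case, for large $n$ and every $s$, there is a product $P$ of $D$ affine
functions, each with coefficient vector of norm at most $n$, such that:
\begin{enumerate}
\item[(i)] $|P(v)|\geq n^{-5D}$ on the supports of $f_0$ and $f_1$;
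\item[(ii)] $f_0(v)=0$ whenever $P(v)<0$;
\item[(iii)] $f_1(v)\leq(1+o(1))f_0(v)$ whenever $P(v)>0$, uniformly in $v$;
\item[(iv)] $\Pr_{v\sim f_1}[P(v)<0]=1-o(1)$.
\end{enumerate}
\end{lemma}

Appendix~\ref{ap:encode} contains the proof.

\section{Halfspaces Without a Margin}\label{sec:sq}

Finally, we consider the class $\cC$ of all affine halfspaces on integer vectors
in dimension $N$ with at most $N$ bits per coordinate. This class is learnable
under classification noise \citep{BFKV}, so the theorem of \citet{GKLW} applies to
it. We use the statistical query model of \citet{K}, with whole datasets in place
of examples.

\begin{definition}[Dataset queries]
A \emph{dataset-query learner} with tolerance $\tau$ accesses $\rho$ only by
adaptively choosing functions $F:(\cX\times\cY)^m\to[-1,1]$. For each one it
receives a number within $\tau$ of $\E_{\rho_m}[F]$.
\end{definition}

The algorithm of Section~\ref{sec:upper} can be run in this model by querying the
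mean of \eqref{eq:update}. So can the algorithm of \citet{GKLW} for halfspaces,
with $m=\poly(N,1/\eps)$. Its denoising step looks at one dataset at a time, and
its last step can use a statistical query learner \citep{BFKV}.

\begin{theorem}\label{thm:sq}
For every $\eta_b\in(0,1/2)$ and $A\geq1$, there is an $\alpha>0$ for which the
following holds as $N\to\infty$. Consider any dataset-query learner for halfspaces
that uses $m\leq N^\alpha$ and makes at most $N^A$ queries of tolerance $N^{-A}$.
For some $\rho\in\MDM$ and some valid answers to its queries, its output has
excess error at least $\eta_b-o(1)$ with probability $1-o(1)$.
\end{theorem}

In the proof, each domain has a random key that masks any $m$ of its labels, as in
the secret sharing of \citet{S}. Every example carries an encryption of the key. A
single halfspace removes the mask in almost all domains. In the other domains it
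predicts $1$, and we let the labels be pure noise.

\begin{proof}
Let $\omega>0$ be a sufficiently small constant, depending on $A$. Put
$n=\lfloor\omega^{-1/2}\log_2N\rfloor$. It suffices to treat
$m=\lfloor2^{\omega^2n}\rfloor$, since a query can ignore part of a dataset. This
value is at least $N^\alpha$ for $\alpha=\omega^{3/2}/2$ and large $N$.

\emph{The distribution.}
Let $q=\Theta(2^{n/5})$ be an odd integer, $J=\lceil\omega n\rceil$, and
$V=\{-\frac{q-1}2,\ldots,\frac{q-1}2\}^n$. For $s\in\{0,1\}^n$ and $a\in V$, write
\[
\ip as=q\cdot\quo_s(a)+\rem_s(a)\quad\text{with }0\leq\rem_s(a)<q,
\qquad\text{and let}\quad\chi_s(a)=1_{|\quo_s(a)|\leq J}.
\]
Let $B=8nm^2$ and $\Delta=2^{4nm}$. A \emph{key} $e\in\{0,1\}^B$ lists, in binary,
the $m$ coefficients of a polynomial $P_e$ of degree less than $m$. Each
coefficient lies in $\{0,\ldots,2^{8nm}-1\}$.

The distribution $\rho$ depends on secrets $s_1,\ldots,s_B\in\{0,1\}^n$. A domain
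consists of a uniform key $e$ and independent uniform $a_1,\ldots,a_B\in V$. Its
\emph{header} is the list of pairs $(a_i,b_i)$, where $b_i=\rem_{s_i}(a_i)+e_i$.
Call the domain \emph{central} if $\chi_{s_i}(a_i)=1$ for all $i$.

To draw an example from a domain, choose $t\in[2^n]$ uniformly and choose a bit
$\sigma$ with $\Pr[\sigma=1]=\eta_b$. The point consists of the header, $t$, and
$v=\lfloor P_e(t)/\Delta\rfloor+\sigma$. In a central domain, the label is
$(-1)^\sigma$. In any other domain, it is $-1$ with probability $\eta_b$,
independently of everything else.

Let the target $c$ equal $(-1)^\sigma$ in central domains and $1$ elsewhere. The
noise rate is then $0$ in central domains and $\eta_b$ elsewhere. By Hoeffding's
inequality, a domain fails to be central with probability at most
$2B\exp(-2\omega^2n)=o(1)$. Hence $\err_\rho(c)=o(1)$.

\emph{The target is a halfspace.}
Let $\ell_i=b_i-\ip{a_i}{s_i}=e_i-q\quo_{s_i}(a_i)$, and let
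$\Gamma=\{k-qj:k\in\{0,1\},\,j\in\mathbb Z,\,|j|\leq J\}$. Then
$\ell_i\in\Gamma$ exactly when $\chi_{s_i}(a_i)=1$. Let
$Z(\ell)=\prod_{\ell'\in\Gamma}(\ell-\ell')^2$, and let $I$ be the polynomial of
degree less than $|\Gamma|=4J+2$ with $I(k-qj)=k$ on $\Gamma$. The value $P_e(t)$
is linear in the bits $e_i$. Let $\tilde P$ be the result of substituting
$I(\ell_i)$ for each $e_i$. For sufficiently large $H$,
\begin{equation}\label{eq:ptf}
c=\sign\Bigl(\tilde P-\Delta v+\frac12+H\sum_{i=1}^BZ(\ell_i)\Bigr).
\end{equation}
Indeed, in a central domain the sum vanishes and $\tilde P=P_e(t)$, and the integer
$P_e(t)-\Delta v$ is negative exactly when $\sigma=1$. In other domains the sum is
at least $1$. There are finitely many possible points, so some $H$ makes the
expression positive on all of these.

The expression in \eqref{eq:ptf} is linear in the following features: $v$, and
the products of $t^k$, for $0\leq k<m$, with a monomial of degree at most $8J+4$
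in a single pair $(a_i,b_i)$. These features do not depend on the secrets. For
small $\omega$, their number is at most
\[
1+Bm\binom{n+8J+5}{8J+4}=2^{O(\omega\log(1/\omega))n}\leq N,
\]
and each has $O(nm+n^2)\leq N$ bits. We present the points in these coordinates,
padded with zeros. Then $\rho\in\MDM$.

\emph{Queries reveal little.}
Choose the secrets independently and uniformly, and fix a query $F$. We modify the
dataset in three stages. In each we bound the absolute change in $\E[F]$, averaged
over the secrets.
\begin{enumerate}
\item For $i=1,\ldots,B$ in turn, replace $b_i$ by $\rem_{s_i}(a_i)$ and leave
everything else as it is. Apart from the pair $(a_i,b_i)$, the dataset depends on
$a_i$ and $s_i$ only through $\chi_{s_i}(a_i)$. Fix the other secrets, condition
on $e_i=1$, and average over all remaining randomness except $a_i$. By
Lemma~\ref{lem:bit}(i) below, the step costs $O(q^{-1/2})$.
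\item The key is now independent of the header, the $t$'s, the $\sigma$'s and the
labels. Replace each $v$ by $\lfloor P_e(t)/\Delta\rfloor$. The $t$'s are distinct
except with probability $m^22^{-n}$, so by Lemma~\ref{lem:mask} below this costs
$O(m^22^{-n})$. The $\sigma$'s now appear only in the labels. Hence, in central
and other domains alike, the labels are independent of each other and of the
points, and each is $-1$ with probability $\eta_b$.
\item The values $\chi_{s_i}(a_i)$ no longer affect the law of the dataset. Replace
each $b_i$ in turn by a uniform element of $\{0,\ldots,q-1\}$. By
Lemma~\ref{lem:bit}(ii), each step costs $O(q^{-1/2})$.
\end{enumerate}
The resulting law $\rho^0_m$ does not depend on the secrets, and
\[
\E_{s_1,\ldots,s_B}\bigl|\E_{\rho_m}F-\E_{\rho^0_m}F\bigr|
=O(Bq^{-1/2}+m^22^{-n})\leq2^{-n/20}.
\]

Fix the learner's coins, and answer each query $F$ with $\E_{\rho^0_m}F$. The
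queries and the output $h$ then do not depend on the secrets. Append the query
$1_{h(x_1)\neq y_1}$, whose mean under $\rho^0_m$ is at least $\eta_b$. By Markov's
inequality, all these answers are within $N^{-A}$ of the true values, except with
probability $(N^A+1)N^A2^{-n/20}$ over the secrets. This is $o(1)$ when
$2A\sqrt\omega<1/20$. Outside this event, $\err_\rho(h)\geq\eta_b-N^{-A}$.

Let the oracle give the answer $\E_{\rho^0_m}F$ whenever it is valid, and the true
value otherwise. Averaging over the coins, we find one choice of secrets for which
$\exc(h)\geq\eta_b-o(1)$ with probability $1-o(1)$.
\end{proof}

The next two lemmas use the notation of the preceding proof. They are proved in
Appendix~\ref{ap:hide}.

\begin{lemma}\label{lem:bit}
Let $s\in\{0,1\}^n$, $a\in V$ and $b\in\{0,\ldots,q-1\}$ be independent and
uniform. For every function $F$ with values in $[-1,1]$,
\begin{enumerate}
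\item[(i)] $\E_s\bigl|\E_a[F(a,\rem_s(a)+1,\chi_s(a))-F(a,\rem_s(a),\chi_s(a))]\bigr|
=O(q^{-1/2})$;
\item[(ii)] $\E_s\bigl|\E_aF(a,\rem_s(a))-\E_{a,b}F(a,b)\bigr|=O(q^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mask}
Let $n\geq2$, let $t_1,\ldots,t_m\in[2^n]$ be distinct, and let
$\sigma\in\{0,1\}^m$. For a uniform key $e$, the vectors
$(\lfloor P_e(t_j)/\Delta\rfloor+\sigma_j)_{j\in[m]}$ and
$(\lfloor P_e(t_j)/\Delta\rfloor)_{j\in[m]}$ are within total variation distance
$2^{-n}$.
\end{lemma}

\section{Conclusions and Open Directions}

For halfspaces with a margin, each additional example per domain divides the
efficiently attainable excess error by about $e^\kappa$, and under Assumption LWE
nothing better is possible. Datasets that are far too small to train on are
therefore still useful. For general halfspaces and efficient dataset-query
learners, this benefit disappears until the datasets are polynomially large.

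Theorem~\ref{thm:sq} makes no claim about learners outside the query model, and we
do not know a cryptographic version of it. We also leave open which classes without
a polynomial margin, such as decision lists, can be learned from logarithmically
many examples per domain.

\appendix

\section{Encoding a bit with one-sided error}\label{ap:encode}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Let $\lambda=n^{-3}$, $J=n^{0.6}$, $U_0=[-1,1]$ and
\[
U_1=\bigl\{u:\ |u|\leq1-n^{-0.1},\text{ and }
\bigl|J-uj-|j|\bigr|\geq1/n\text{ for all integers }|j|\leq n\bigr\}.
\]
The condition for $j=0$ always holds. The condition for $j\neq0$ removes an
interval of length $2/(n|j|)$. Hence $U_1$ has length $2-o(1)$.

The procedure takes a sample $(a,b)$ and reduces $(a,b+\sigma\lambda J)$ modulo
$1$ to a vector $v'\in[-1/2,1/2)^{n+1}$. It draws $u$ uniformly from $U_\sigma$
and sets $v=v'/(1+\lambda u)$. It accepts if $\|v\|_\infty<1/(2+2\lambda)$, and
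otherwise starts again. Finally, it rounds the coordinates towards zero to
multiples of $n^{-6}$. Each coordinate of $v'$ is uniform, so an attempt is
accepted with probability $1-O(n\lambda)$. Until the last paragraph, $v$ denotes
the accepted vector before rounding, and $f_\sigma$ denotes its density.

For every $v$ in the accepted cube and every $|u|\leq1$, the point
$(1+\lambda u)v$ lies in $(-1/2,1/2)^{n+1}$. So in the uniform case, $f_\sigma$ is
constant on the accepted cube, and $f_0=f_1$.

In the planted case, let $\varphi$ be the noise density, which is supported on
$[-n^{-5},n^{-5}]$. Put $\ell(v)=v_{n+1}-\sum_{i\leq n}s_iv_i$. The density of
$v'$ on its cube is $\sum_{k\in\mathbb Z}\varphi(\ell(v')-\sigma\lambda J-k)$.
Write $\ell=\ell(v)=j+\lambda t$, where $j$ is the integer nearest to $\ell$. Since
$|\ell|\leq(n+1)/2$, only the term $k=j$ can be nonzero at $v'=(1+\lambda u)v$,
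and then $|j|\leq n$ and $|t|\leq n$. The Jacobian $(1+\lambda u)^{n+1}$ is
$1+o(1)$. Therefore, uniformly on the accepted cube,
\begin{equation}\label{eq:density}
f_\sigma(v)=\frac{1+o(1)}2\int_{U_\sigma}
\varphi\bigl(\lambda(t+u\ell-\sigma J)\bigr)\,du.
\end{equation}
The integrand vanishes unless $|t+u\ell-\sigma J|\leq n^{-2}$. On the supports we
also have $|\ell-j|\leq n^{-2}$. So
\begin{equation}\label{eq:support}
f_\sigma(v)>0\quad\Longrightarrow\quad
|t+uj-\sigma J|\leq2n^{-2}\ \text{ for some }u\in U_\sigma.
\end{equation}
It follows that $t-|j|\leq2n^{-2}$ on the support of $f_0$. By the definition of
$U_1$, it also follows that $\bigl|t-|j|\bigr|\geq0.9/n$ on the support of $f_1$,
where $t-|j|$ has the same sign as $J-uj-|j|$.

Call a point in either support \emph{marked} if $t-|j|>1/(2n)$. At a marked point,
$f_0=0$. Also $0<J-uj-|j|\leq J-n^{-0.1}|j|$ for some $u\in U_1$, and so
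$|j|\leq n^{0.7}$. Define
\[
P(v)=\prod_{k\in\mathbb Z,\ |k|\leq n^{0.7}}
\Bigl(\ell(v)-k-\lambda|k|-\frac\lambda{2n}\Bigr)\Bigl(\ell(v)-k-\frac12\Bigr).
\]
There are $D$ factors, each with coefficient vector of norm at most $n$. On the
supports, the $k$th pair of factors has a negative product exactly when $k=j$ and
$v$ is marked. Thus $P(v)<0$ exactly at marked points, which gives (ii). Moreover,
every factor has absolute value at least $0.4\lambda/n=0.4n^{-4}$ on the supports.

For (iii), suppose that $v$ is unmarked and $f_1(v)>0$. Then $t\leq|j|-0.9/n$. By
\eqref{eq:support}, we also have $t\geq J-|j|-2n^{-2}\geq1-|j|$. Hence
$|t|\leq|j|-0.9/n$, and so $|t|+n^{-2}\leq|\ell|$. Every real $u$ with
$|t+u\ell|\leq n^{-2}$ therefore lies in $U_0$. For $\sigma=0$, the integral in
\eqref{eq:density} thus equals the integral over the whole line, which is
$1/(\lambda|\ell|)$. For $\sigma=1$, it is at most $1/(\lambda|\ell|)$. This gives
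(iii).

For (iv), an unmarked point in the support of $f_1$ has $J-uj-|j|<0$ for some
$|u|\leq1$, and so $|j|>J/2$. On the other hand,
$|j|\leq1+|\sum_{i\leq n}s_iv'_i|$, and before rejection this sum has mean $0$ and
variance $n/12$. By Chebyshev's inequality, $v$ is unmarked with probability
$O(n/J^2)=o(1)$.

Rounding moves $\ell$ by at most $(n+1)n^{-6}$. So no factor of $P$ changes sign,
and each keeps absolute value at least $n^{-5}$. This gives (i). Properties
(ii)--(iv) pass to the rounded vector by integrating over each rounding cell.
\end{proof}

\section{Hiding keys and labels}\label{ap:hide}

\begin{proof}[Proof of Lemma~\ref{lem:bit}]
For functions on $V\times\{0,\ldots,q\}\times\{0,1\}$, use the inner product
$\ip FG=\E_a\sum_{b,\chi}F(a,b,\chi)G(a,b,\chi)$. Define
\[
G_s(a,b,\chi)=1_{\chi=\chi_s(a)}\bigl(1_{b=\rem_s(a)+1}-1_{b=\rem_s(a)}\bigr).
\]
The quantity in (i) is $\E_s|\ip F{G_s}|$. Let $\zeta_s$ be the sign of
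$\ip F{G_s}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\bigl(\E_s|\ip F{G_s}|\bigr)^2=\ip F{\E_s\zeta_sG_s}^2
\leq2(q+1)\,\E_{s,s'}|\ip{G_s}{G_{s'}}|,
\end{equation}
where $s'$ is an independent copy of $s$. Writing $r=\rem_s(a)$ and
$r'=\rem_{s'}(a)$, we have
\[
\ip{G_s}{G_{s'}}
=\E_a\Bigl[1_{\chi_s(a)=\chi_{s'}(a)}\bigl(2\cdot1_{r=r'}-1_{|r-r'|=1}\bigr)\Bigr].
\]
This is always at most $2$ in absolute value.

Except with probability $2(3/4)^n=O(q^{-2})$, there is a coordinate where $(s,s')$
equals $(1,0)$ and another where it equals $(0,1)$. For such a pair, condition on
all coordinates of $a$ but these two. Then $\ip as$ and $\ip a{s'}$ are
independent, and each is uniform on $q$ consecutive integers. Hence $r$ and $r'$
are independent and uniform. Moreover, $\chi_{s'}(a)$ is a function of $r'$, and
$\chi_s(a)$ is a function of $r$ that changes value at most once as $r$ runs from
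$0$ to $q-1$.

For fixed $r'$, sum the bracket over $r$. The sum vanishes unless
$r'\in\{0,q-1\}$ or $\chi_s$ is not constant on $\{r'-1,r',r'+1\}$. There are at
most four such $r'$, and each contributes at most $2$ in absolute value. So
$|\ip{G_s}{G_{s'}}|\leq8/q^2$ for such a pair, and the right side of \eqref{eq:cs}
is $O(1/q)$.

For (ii), drop the coordinate $\chi$ and use $G_s(a,b)=1_{b=\rem_s(a)}-1/q$ for
$0\leq b<q$. Now $\ip{G_s}{G_{s'}}=\Pr_a[r=r']-1/q$. This is zero for the pairs
considered above, and at most $1$ in absolute value for the others. So
\eqref{eq:cs} again gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $\Lambda=2^{2nm}$. The polynomial
\[
\Delta\sum_{j=1}^m\sigma_j\prod_{k\neq j}\frac{t-t_k}{t_j-t_k}
\]
takes the value $\Delta\sigma_j$ at $t_j$. Its denominators are nonzero integers,
so its coefficients have absolute value at most
$\Delta m(2^n+1)^{m-1}\leq\Delta\Lambda$. Round them towards zero to obtain an
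integer polynomial $P'$. Then $|P'(t_j)-\Delta\sigma_j|<m2^{nm}\leq\Lambda$ for
all $j$.

Adding $P'$ shifts each coefficient of $P_e$ by at most $\Delta\Lambda$. So the
laws of $P_e+P'$ and $P_e$ are within total variation distance
$m\Delta\Lambda2^{-8nm}=m2^{-2nm}$.

The constant coefficient of $P_e$ is uniform modulo $\Delta$, and hence so is each
$P_e(t_j)$. For each $j$, we therefore have
\[
\lfloor(P_e+P')(t_j)/\Delta\rfloor=\lfloor P_e(t_j)/\Delta\rfloor+\sigma_j
\]
except with probability $2\Lambda/\Delta=2\cdot2^{-2nm}$. Altogether, the distance
between the two vectors is at most $3m2^{-2nm}\leq2^{-n}$.
\end{proof}

\end{document}
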